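\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\trap}{trap}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Trap}{\textsc{Trap}}
\newcommand{\TS}{\textsc{TwoScale}}

\title{Genetic Drift and Growing Population Sizes Can Speed Up the Compact Genetic Algorithm Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genetic drift is usually regarded as a defect of estimation-of-distribution algorithms, and the smart-restart mechanism of Zheng and Doerr is designed to avoid it. We show that avoiding it can cost exponential time, and so can keeping the population size fixed during a run.

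Our main tool is a non-asymptotic description of the compact genetic algorithm (cGA), with the usual margins and frequency grid, on an arbitrary function under sufficiently strong Gaussian noise. Its model approaches, at least locally, a Gibbs distribution whose inverse temperature is proportional to the population size.

When the standard deviation of the noise is a sufficiently large polynomial in the problem size $n$, we obtain two separations. First, a suitable static population size gives a $(1-o(1))$-approximation for concatenated traps of order ten in polynomial time, whereas the smart-restart cGA with any bounded budget factor needs time $e^{\Omega(n)}$. Second, doubling the population size without restarting optimizes in polynomial time every polynomially weighted sum of bounded integer functions with unique maximizers on disjoint blocks of bounded size. On one such function, every static population size, and hence every restart scheme, needs time $e^{\Omega(n)}$.

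Both separations carry over to specially constructed noise-free functions, the second with a tailored two-stage schedule and the lower bound $\exp(n^{1/5})$.
\end{abstract}

\section{Introduction}

An estimation-of-distribution algorithm (EDA) maintains a probabilistic model of good solutions and improves it by sampling and selection. Since each update rests on finitely many samples, the model also moves in directions that the fitness does not support. This effect is called \emph{genetic drift}. In the compact genetic algorithm (cGA)~\cite{HLG99} with population size $\mu$, it becomes significant after $\Theta(\mu^2)$ iterations~\cite{DZ20}. The common advice is to choose $\mu$ so large that the run ends before then.

Zheng and Doerr~\cite{ZD23} turned this advice into an algorithm. Their smart-restart mechanism aborts a run after $b\mu^2$ evaluations and starts a new one with a larger $\mu$. They use budget factors $b$ that are constant or of order $1/\log n$, and they prove that the mechanism matches the best known guarantees on several benchmarks.

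Their work leaves two basic questions. The first is whether avoiding genetic drift is safe. They justify it by the absence of any example in which strong drift gives an asymptotically better runtime. Since then, a logarithmic advantage of strong drift has been pointed out for the UMDA on \textsc{LeadingOnes}~\cite[Section~II]{CDK25}. Florescu, Kaufmann, Lengler, and Schaller~\cite{FKLS24} proved a polynomial one. On \textsc{Dynamic BinVal}, which changes in every iteration, the cGA with reduced margins takes quasi-linear time with strong drift and time $\Omega(n^2)$ without. We know of no larger separation.

The second question, posed in the conclusion of~\cite{ZD23}, is whether an EDA can profit from changing its population size during a run. The parameter-less schemes studied in~\cite{Doerr21,ZD23} all combine independent runs with static sizes. There are convergence results for time-dependent learning rates~\cite{CJK07} and proven speed-ups from dynamic population sizes in multiobjective evolutionary algorithms~\cite{Opris26}. We know of no superpolynomial speed-up for an EDA.

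The experiments in~\cite{ZD23} contain a hint. On \textsc{DeceptiveLeadingBlocks}, the cGA with medium population sizes was much faster with Gaussian noise than without, which was left unexplained. This led us to study drift and noise together. Strong noise makes the selection proportional to fitness differences, and genetic drift then acts like thermal motion.

\textbf{Our contribution:}
We make this picture rigorous for the cGA with margins $1/n$ and $1-1/n$. For every fitness function and sufficiently large noise level $\sigma$, the frequency vector approaches, at least locally, an explicit Gibbs distribution with inverse temperature $\beta=2\mu/(\sqrt\pi\sigma)$ (Theorem~\ref{thm:main}). The error bounds are polynomial in $n$, $\beta$, and the range of the function. They are exponential only in the product of $\beta$ and a width parameter of the function. For $\sigma=n^C$ with a sufficiently large constant $C$, we deduce the following.
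\begin{itemize}
\item With a suitable static $\mu$, the cGA finds $(1-o(1))$-approximations in polynomial time for concatenated traps of order ten and for max-cut on connected planar graphs of bounded degree (Corollary~\ref{cor:approx}). On the traps, the smart-restart cGA with $b=O(1)$ needs time $e^{\Omega(n)}$ for this, at every noise level (Theorem~\ref{thm:lowdrift}).
\item A parameter-less scheme that doubles $\mu$ and keeps the model finds the exact optimum of a large class of separable functions in polynomial time, including deceptive ones (Theorem~\ref{thm:anneal}). On one of them, every static $\mu$ needs time $e^{\Omega(n)}$ (Theorem~\ref{thm:static}).
\end{itemize}
We then build the noise into the function. This gives deterministic, static functions on which avoiding drift costs time $e^{\Omega(n)}$ and static population sizes cost time $\exp(n^{1/5})$, respectively, although polynomial time is possible (Theorem~\ref{thm:noisefree}). These functions are artificial. The degrees of all our polynomials are large, and we have not tried to reduce them.

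Several ideas come from elsewhere. The Gibbs distribution is a form of Wright's formula from population genetics~\cite{Wright37}, where it describes a diffusion limit and where the analogy between population size and inverse temperature is well known~\cite{SH05}. Paix\~ao et al.~\cite{PPST17} studied a single-individual algorithm derived from that theory, and Shapiro~\cite{Shapiro02} modified PBIL to obey detailed balance. Our task is to control the unmodified cGA, which in general is not reversible, in growing dimension and up to the margins. For this we adapt the entropy argument behind locally stationary distributions~\cite{LMRRW24} and the canonical paths used for bounded cutwidth in~\cite{BKMP05}. Using two weight scales to defeat every fixed temperature is an idea of Wegener~\cite{Wegener05}.

Section~\ref{sec:pre} contains the preliminaries, and Section~\ref{sec:mech} introduces the annealing mechanism. Section~\ref{sec:theory} proves the general theorem and the runtime results. Section~\ref{sec:noisefree} removes the noise, and Section~\ref{sec:con} concludes.

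\section{Preliminaries}\label{sec:pre}

We maximize functions $f:\{0,1\}^n\to\R$ and assume that $n$ is sufficiently large. We write $|x|$ for the number of ones in $x$ and put $R=\max f-\min f$. For $p\in[0,1]^n$, let $\Pr_p$ be the product distribution with marginals $p$, and let $F(p)$ be the expectation of $f$ under $\Pr_p$. The function $F$ is multilinear, with $|\partial_iF|\le R$ and $|\partial_i\partial_jF|\le 2R$. For a measure $\nu$ and a function $g$, we write $\nu(g)=\sum_p\nu(p)g(p)$.

\subsection{The Compact Genetic Algorithm}

The cGA starts with $p^0=(\frac12,\dots,\frac12)$. In iteration $t=0,1,\dots$, it draws two independent samples from $\Pr_{p^t}$ and evaluates each with independent additive $\mathcal N(0,\sigma^2)$ noise. Let $x$ be the winner and $y$ the loser, where the first sample wins ties, and let $d=x-y$. Then $p^{t+1}$ is $p^t+d/\mu$ with each entry clipped to $[1/n,1-1/n]$.

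As is customary~\cite{Doerr21}, all population sizes are \emph{well-behaved}, that is, $N=(1-2/n)\mu$ is a positive even integer. The frequencies then stay in the grid $G=\{1/n+j/\mu\mid j\in[0..N]\}$. Let $P$ be the transition matrix of the cGA on $G^n$.

In state $p$, the winner-loser pair equals $(x,y)$ with probability
\begin{equation}\label{eq:law}
\Pr\nolimits_p[x]\,\Pr\nolimits_p[y]\,\bigl(1+\psi(f(x)-f(y))\bigr),
\end{equation}
where $\psi(\Delta)=\operatorname{erf}(\Delta/(2\sigma))$ for $\sigma>0$ and $\psi=\sgn$ for $\sigma=0$. For $\sigma>0$, we put
\[
\beta=\frac{2\mu}{\sqrt\pi\,\sigma}.
\]
In this case $\psi$ has Lipschitz constant $1/(\sqrt\pi\sigma)=\beta/(2\mu)$, and Taylor's theorem gives
\begin{equation}\label{eq:psi}
\psi(\Delta)=\frac{\Delta\pm|\Delta|^3/\sigma^2}{\sqrt\pi\,\sigma},
\qquad
E[d_i\mid p]=\frac{2p_i(1-p_i)}{\sqrt\pi\,\sigma}\Bigl(\partial_iF(p)\pm\frac{R^3}{\sigma^2}\Bigr).
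\end{equation}
Here $\pm a$ denotes a term of absolute value at most $a$.

\subsection{Single Frequencies}

The \emph{neutral chain} on $G$ moves from $s$ one step up or down, each with probability $s(1-s)$. Moves that leave $G$ are suppressed. By~\eqref{eq:law}, the frequencies of positions without influence on $f$ are independent neutral chains. By symmetry, each sample is uniformly distributed on these positions.

The neutral chain is reversible with respect to the distribution $\rho(s)\propto 1/(s(1-s))$. The normalizing sum is $2\sum_{s\in G}1/s\le 2(n+\mu\ln n)$, and the terms with $s\le n^{-1/2}$ contribute at least $\frac12\mu\ln n$. Hence
\begin{equation}\label{eq:corner}
\rho([0,n^{-1/2}])=\rho([1-n^{-1/2},1])\ge e^{-2}\qquad\text{if }\mu\ge n.
\end{equation}

A birth-death chain whose up and down probabilities are all at most $1/2$ is \emph{monotone}, that is, two copies can be coupled so that they keep their order. It suffices to drive both with the same uniform random number, moving up when it is large and down when it is small.

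The following lemma says that a frequency follows its expected movement.

\begin{lemma}\label{lem:track}
Consider $T$ iterations with fixed $\mu$, a position $i$, and numbers $r>0$ and $a\ge0$. With probability at least $1-2T^2\exp(-\max\{2ar\mu,\,r^2\mu^2/(2T)\})$, the following holds for all $0\le s<t\le T$ and all $\alpha\in\R$. If $E[d_i\mid p]\ge\alpha$ for all $p\in\{p^s,\dots,p^{t-1}\}$, then
\[
p_i^t\ge\min\{1-1/n,\;p_i^s+(\alpha-a)(t-s)/\mu\}-r.
\]
The same holds with $-d_i$ and $1-p_i$ in place of $d_i$ and $p_i$.
\end{lemma}

\begin{proof}
By the Azuma--Hoeffding inequality and a union bound, with the stated probability the sum of $d_i-E[d_i\mid p]$ over any $\ell$ consecutive iterations has absolute value at most $r\mu+a\ell$. Apply this from the last time in $[s..t]$ at which the frequency is at the upper margin, or from $s$ if there is no such time. From then on, clipping can only increase the frequency. The second claim is symmetric.
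\end{proof}

\subsection{Benchmark Functions}

Deceptive traps~\cite{DG93} are the usual motivation for multivariate models. We define $\trap:\{0,1\}^{10}\to\R$ by $\trap(1^{10})=10$ and $\trap(x)=9-|x|$ otherwise. Let $B_1,\dots,B_m$ be disjoint blocks of ten positions each, and let $I$ be a set of $m$ further positions. We always assume $m=\Omega(n)$. Put
\[
\Trap(x)=\sum_{j=1}^m\trap(x_{B_j}),\qquad
\TS(x)=n^2\,\Trap(x)+\sum_{i\in I}x_i .
\]
A block is \emph{solved} if all its bits are one.

For a general $f$ and $S\subseteq[1..n]$, the \emph{width} $w_S$ is the least $w$ for which $S$ has an ordering with the following property. Whenever $x$ and $y$ agree outside $S$, and $x',y'$ arise from them by exchanging the bits in an initial segment of $S$, we have
\[
f(x)+f(y)-f(x')-f(y')\le w.
\]
The algorithm does not know this ordering. We call $f$ \emph{$L$-Lipschitz} if flipping one bit changes it by at most $L$. In this case $w_S\le 2L|S|$. A sum of functions on disjoint blocks, each of range at most $L$, has $w_{[1..n]}\le 2L$.

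\section{The Annealing Mechanism}\label{sec:mech}

The smart-restart cGA~\cite{ZD23} performs independent runs with geometrically growing population sizes $\mu$, each for $b\mu^2$ evaluations. We change two things. Each population size gets enough time for genetic drift to act, and the model is never reset.

\medskip\noindent
\textbf{The annealed cGA.} Start with $p=(\frac12,\dots,\frac12)$. In stage $\ell=1,2,\dots$, continue the cGA from the current frequency vector with $\mu_\ell=2^\ell/(1-2/n)$ for $\lceil\mu_\ell^{5/2}\rceil$ iterations.

\medskip
Each grid contains the previous one, so this is well defined. The scheme uses no information about $f$ or $\sigma$. If the evaluations are not noisy enough for our results, the user can add Gaussian noise.

\section{Theoretical Analyses}\label{sec:theory}

\subsection{A General Equilibrium Theorem}

Let $\sigma>0$ and $\omega_0=\rho^{\otimes n}$. \emph{Wright's distribution} on $G^n$ is
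\[
\omega(p)\;\propto\;\omega_0(p)\,e^{\beta F(p)}.
\]
For a measure $\nu$ on $G^n$, let $\chi(\nu)=\sum_p\nu(p)^2/\omega(p)$. If $\nu$ is a probability measure, then its total variation distance from $\omega$ satisfies $\dtv(\nu,\omega)^2\le\chi(\nu)-1$. We write $\nu^S$ for the law obtained by drawing $p$ from $\nu$ and resampling the coordinates in $S$ from $\omega$, conditional on the others.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for every $f$ and every $\sigma>0$. Let $\Lambda=n(1+\beta R)$ and $K=C_0\Lambda^{18}$, and assume $\mu\ge K$. Let $\nu_t$ be the law of $p^t$, for an arbitrary initial law on $G^n$.
\begin{enumerate}
\item[(i)] Every nonnegative measure $\nu$ satisfies $\chi(\nu P^t)\le\exp(Kt/\mu^3)\,\chi(\nu)$.
\item[(ii)] Let $M=K\exp(\beta w_{[1..n]})$. If $\mu\ge M$ and $t\ge M\mu^2\ln\mu$, then $\chi(\nu_t)\le1+M/\mu$.
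\item[(iii)] For all $S\subseteq[1..n]$ and $T\ge1$, the average $\bar\nu=\frac1T\sum_{t=1}^T\nu_t$ satisfies
\[
\dtv(\bar\nu,\bar\nu^S)^2\le Ke^{\beta w_S}\Bigl(\frac{\mu^2\ln\mu}{T}+\frac1\mu\Bigr).
\]
\end{enumerate}
\end{theorem}

For fixed $\beta$, the lower bounds on $\mu$ are lower bounds on $\sigma$. Part~(iii) says that sets of small width reach equilibrium even when the whole model does not. The proof uses only that the dimension is at most $n$. So the theorem also holds for functions of fewer than $n$ bits, with the same margins.

We need three lemmas, all under the assumptions of the theorem. Their implicit constants are absolute. Let $\kappa=\Lambda/\mu\le1/2$. Since $|\partial_i\ln\omega|\le n+\beta R\le\Lambda$, the values of $\omega$ at adjacent grid points differ by a factor of at most $e^\kappa$.

The first lemma shows that $\omega$ is almost stationary. Put $V(p)=(\omega P)(p)/\omega(p)-1$.

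\begin{lemma}\label{lem:defect}
We have $|V(p)|=O(\kappa^3)$ if no coordinate of $p$ is at a margin, $|V(p)|=O(\kappa^2)$ if exactly one is, and $|V(p)|=O(\kappa)$ in all cases.
\end{lemma}

\begin{proof}
Consider the triples $(q,x,y)$ for which the winner $x$ and the loser $y$ move the state $q$ to $p$. Give such a triple the weight $\Pr_q[x]\Pr_q[y]\,\omega_0(q)/\omega_0(p)$. The weight is a product over the coordinates. If $s=p_i$ is not at a margin, the possible values of $(q_i,x_i,y_i)$ and their factors are
\[
\begin{array}{c|cccc}
(q_i,x_i,y_i)&(s,1,1)&(s,0,0)&(s+\frac1\mu,0,1)&(s-\frac1\mu,1,0)\\ \hline
\text{factor}&s^2&(1-s)^2&s(1-s)&s(1-s)
\end{array}
\]
because $\rho(s)s(1-s)$ is constant on $G$. If $s=1/n$, the last triple is replaced by $(s,0,1)$, with the same factor. The upper margin is symmetric. So the weights form a probability distribution with independent coordinates. By~\eqref{eq:law},
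\[
1+V(p)=E\bigl[e^{A}(1+\psi(\Delta))\bigr],\qquad A=\beta(F(q)-F(p)),\quad \Delta=f(x)-f(y).
\]
We have $|A|\le\kappa$ and $|\psi(\Delta)|\le\kappa$, which proves the last claim. Moreover, $\psi(\Delta)=\frac{\beta}{2\mu}\Delta+O(\kappa^3)$ by~\eqref{eq:psi}. Hence
\[
V(p)=E\Bigl[A+\frac{\beta}{2\mu}\Delta\Bigr]+E\Bigl[\frac{A^2}{2}+\frac{\beta}{2\mu}A\Delta\Bigr]+O(\kappa^3).
\]

Suppose that only $s=p_i$ is at a margin, say the lower one. Then $E[q_i]=s+s(1-s)/\mu$, $E[x_i]=s-s(1-s)$, and $E[y_i]=s+s(1-s)$. In every other coordinate $j$, all three means equal $p_j$. By multilinearity, $E[A]=\beta s(1-s)\partial_iF(p)/\mu$ and $E[\Delta]=-2s(1-s)\partial_iF(p)$. So the first expectation vanishes, and the second is $O(\kappa^2)$.

Suppose that no coordinate is at a margin. Then $x$ and $y$ are independent samples from $\Pr_p$, and $q=p-(x-y)/\mu$. Hence $E[A]=E[\Delta]=0$. Let $\Delta_1=\nabla F(p)\cdot(x-y)$, so that $A=-\beta\Delta_1/\mu+O(\kappa^2)$. Since $E[(x_i-y_i)\Delta]=2p_i(1-p_i)\partial_iF(p)$, we have
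\[
E[\Delta_1\Delta]=\sum_i2p_i(1-p_i)(\partial_iF(p))^2=E[\Delta_1^2].
\]
The second expectation is therefore $\frac{\beta^2}{2\mu^2}E[\Delta_1^2-\Delta_1\Delta]+O(\kappa^3)=O(\kappa^3)$.
\end{proof}

The errors at the margins are too large to be summed over $\mu^2$ iterations. The next lemma absorbs them into the smoothing that one iteration performs. For $g,h:G^n\to\R$, define
\[
\calQ(g,h)=\sum_{p,q}\omega(p)P(p,q)(g(p)-h(q))^2,\qquad
\calD(h)=\sum_{(q,q')}\omega(q)(h(q)-h(q'))^2 .
\]
The second sum runs over the \emph{edges} of $G^n$, that is, the pairs in which $q'$ arises from $q$ by raising one coordinate by $1/\mu$.

\begin{lemma}\label{lem:key}
There are an absolute constant $c>0$ and an $\eta=O(n^{10}\kappa^3)$ such that for all $g$ and $h$,
\[
\calQ(g,h)-\omega(Vh^2)\ge cn^{-2}\calD(h)-\eta\,\omega(h^2).
\]
\end{lemma}

\begin{proof}
Let $P_0$ be the transition matrix of $n$ independent neutral chains. Then $P\ge P_0/2$ by~\eqref{eq:law}. Reversibility of $P_0$ with respect to $\omega_0$ gives $\omega(p)P_0(p,q)\ge e^{-\kappa}\omega(q)P_0(q,p)$. Thus $\calQ(g,h)\ge\omega(\Xi)/4$, where $\Xi(q)=\sum_pP_0(q,p)(g(p)-h(q))^2$.

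For an edge $(q,q')$ in direction $i$, the product measures $P_0(q,\cdot)$ and $P_0(q',\cdot)$ differ only in their $i$-th factors. Both of these give mass at least $1/(2n)$ to the value $q_i$. So the two measures have a common part of mass $1/(2n)$. Integrating
\[
(h(q)-h(q'))^2\le2(g(p)-h(q))^2+2(g(p)-h(q'))^2
\]
over this part gives $(h(q)-h(q'))^2\le4n(\Xi(q)+\Xi(q'))$. Every point lies on at most $2n$ edges, so
\begin{equation}\label{eq:QD}
\calQ(g,h)=\Omega(n^{-2})\,\calD(h).
\end{equation}

Now let $J$ be a set of one or two positions, and let $\Sigma_J$ be the set of states in which these positions are at margins. Let $\ell$ be a positive integer with $\ell\le\min\{1/\kappa,N/2\}$. For $p\in\Sigma_J$ and $a\in[0..\ell-1]^J$, let $p[a]$ arise by moving each coordinate $i\in J$ inwards by $a_i$ steps, one coordinate after the other. The path from $p$ to $p[a]$ has at most $2\ell$ edges, and $\omega$ changes along it by a factor of at most $e^2$. By the Cauchy--Schwarz inequality,
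\[
h(p)^2\le2h(p[a])^2+4\ell\sum_{(q,q')\text{ on the path}}(h(q)-h(q'))^2 .
\]
The map $(p,a)\mapsto p[a]$ is injective, and for fixed $a$ the paths of different $p$ are disjoint. Multiplying by $\omega(p)$, summing over $p$, and averaging over $a$, we obtain
\[
\sum_{p\in\Sigma_J}\omega(p)h(p)^2=O\bigl(\ell^{-|J|}\omega(h^2)+\ell\,\calD(h)\bigr).
\]
Summing over $J$ and using Lemma~\ref{lem:defect} gives
\[
\omega(|V|h^2)=O\Bigl(\kappa^3+\frac{n\kappa^2}{\ell}+\frac{n^2\kappa}{\ell^2}\Bigr)\omega(h^2)+O(n^2\kappa\ell)\,\calD(h).
\]
Take $\ell=\lfloor c'/(n^4\kappa)\rfloor$ for a small constant $c'>0$. This is admissible when $C_0$ is large. Then the first coefficient is $O(n^{10}\kappa^3)$, and the second term is at most half of the lower bound in~\eqref{eq:QD}.
\end{proof}

Let $\Var_S(h)$ be the conditional variance of $h$ under $\omega$ given the coordinates outside $S$, averaged over these coordinates.

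\begin{lemma}\label{lem:poincare}
For all $S$ and $h$, we have $\Var_S(h)\le n^3\mu^2e^{\beta w_S}\calD(h)$.
\end{lemma}

\begin{proof}
Fix the coordinates outside $S$, and let $\omega'$ be the conditional law. Connect two states $p$ and $q$ by moving the coordinates in $S$ from their values in $p$ to those in $q$, in the order that defines $w_S$. This path has at most $n\mu$ edges.

Let $z$ be a point visited while coordinate $i$ moves, and put $\bar z=p+q-z$. We claim that $F(p)+F(q)\le F(z)+F(\bar z)+w_S$. If $z_i\in\{p_i,q_i\}$, this follows by averaging the definition of $w_S$ over samples from $\Pr_p$ and $\Pr_q$ that share their bits outside $S$ and are otherwise independent. The general case follows because $F(z)+F(\bar z)$ is affine in $z_i$. Since $\rho$ varies by a factor of at most $n$, we get
\[
\omega'(p)\omega'(q)\le n^2e^{\beta w_S}\omega'(z)\omega'(\bar z).
\]
Given an edge $(z,z')$ in direction $i$ on the path, the pair $(p,q)$ is determined by $\bar z$ and $p_i$. So the pairs whose path uses this edge have total weight at most $2\mu n^2e^{\beta w_S}\omega'(z)$. The conditional variance equals $\frac12\sum_{p,q}\omega'(p)\omega'(q)(h(p)-h(q))^2$. Applying the Cauchy--Schwarz inequality along each path and averaging over the fixed coordinates proves the lemma.
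\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma_S=cn^{-5}\mu^{-2}e^{-\beta w_S}$. Lemmas~\ref{lem:key} and~\ref{lem:poincare} give
\begin{equation}\label{eq:key}
\calQ(g,h)-\omega(Vh^2)\ge\gamma_S\Var_S(h)-\eta\,\omega(h^2).
\end{equation}
We note that $\eta=O(\Lambda^{13}/\mu^3)$, that $\eta/\gamma_S=O(\Lambda^{18}e^{\beta w_S}/\mu)$, and that $1/\min_p\omega(p)\le(2n\mu)^ne^{\beta R}\le\mu^{3\Lambda}$.

For a nonnegative measure $\nu$, put $g=\nu/\omega$ and $h=\nu P/\omega$. Expanding the square in $\calQ$ shows that
\[
\chi(\nu)-\chi(\nu P)=\calQ(g,h)-\omega(Vh^2).
\]
By~\eqref{eq:key}, we have $\chi(\nu P)\le\chi(\nu)/(1-\eta)$. This proves~(i).

For~(ii), let $X_t=\chi(\nu_t)-1$, the variance of $\nu_t/\omega$, and let $\gamma=\gamma_{[1..n]}$. The same identity and~\eqref{eq:key} give $X_t-X_{t+1}\ge\gamma X_{t+1}-\eta(X_{t+1}+1)$. The assumption $\mu\ge M$ implies $\eta\le\gamma/2$, so $X_{t+1}\le(X_t+\eta)/(1+\gamma/2)$. Hence $X_t\le e^{-\gamma t/4}\mu^{3\Lambda}+2\eta/\gamma$, which proves~(ii) for large $C_0$.

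For~(iii), let $h_t=\nu_t/\omega$ and $H_t=\nu_t(\ln h_t)\in[0,3\Lambda\ln\mu]$. From $a\ln(a/b)\ge(\sqrt a-\sqrt b)^2+a-b$ and~\eqref{eq:key}, we obtain
\begin{align*}
H_t-H_{t+1}&=\sum_{p,q}\omega(p)P(p,q)\,h_t(p)\ln\frac{h_t(p)}{h_{t+1}(q)}\\
&\ge\calQ\bigl(\sqrt{h_t},\sqrt{h_{t+1}}\bigr)-\omega(Vh_{t+1})
\ge\gamma_S\Var_S\bigl(\sqrt{h_{t+1}}\bigr)-\eta .
\end{align*}
So the average of $\Var_S(\sqrt{h_t})$ over $t\in[1..T]$ is at most $(3\Lambda\ln(\mu)/T+\eta)/\gamma_S$. Let $p$ have law $\omega$, and let $p'$ arise from $p$ by resampling $S$. Factoring the difference of squares and using the Cauchy--Schwarz inequality gives
\[
\dtv(\nu_t,\nu_t^S)\le\tfrac12E\bigl[|h_t(p)-h_t(p')|\bigr]\le\sqrt{2\Var_S\bigl(\sqrt{h_t}\bigr)}.
\]
Averaging over $t$ and applying Jensen's inequality proves~(iii).
\end{proof}

\subsection{Specific Runtime Results}

\subsubsection{Approximation with Genetic Drift}

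Local equilibrium already gives good approximations when $f$ splits into weakly coupled parts of small width.

\begin{theorem}\label{thm:approx}
Let $f$ be $L$-Lipschitz and $\sigma>0$. Write $f(x)=\sum_jf_j(x_{S_j})+g(x)$ for a partition of $[1..n]$ into sets $S_j$. Let $\Gamma_j$ be the largest change of $g$ caused by changing bits in $S_j$, and let $\Gamma=\sum_j\Gamma_j$. Put $M=K\max_j\exp(\beta w_{S_j})$, with $K$ as in Theorem~\ref{thm:main}. If $\mu\ge2nM$ and $T\ge2nM\mu^2\ln\mu$, then a sample from a uniformly random iteration in $[1..T]$ has expected fitness at least
\[
\max f-2\Gamma-\frac{2n}{\beta}-3L\sqrt n .
\]
\end{theorem}

\begin{proof}
Let $x^*$ be an optimum and $S=S_j$. Let $p^*$ arise from $p$ by replacing $p_S$ with $x^*_S$. Fix the coordinates outside $S$, and let $\omega'$ and $\omega_0'$ be the conditional laws under $\omega$ and $\omega_0$. The relative entropy of $\omega'$ with respect to $\omega_0'$ is nonnegative, which means $\beta\,\omega'(F)\ge\ln\omega_0'(e^{\beta F})$. By~\eqref{eq:corner},
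\[
\ln\omega_0'(e^{\beta F})\ge\beta\bigl(F(p^*)-L|S|/\sqrt n\bigr)-2|S|.
\]
So $F(p^*)-F(p)$ has expectation at most $|S|(2/\beta+L/\sqrt n)$ under $\bar\nu^S$. Its absolute value is at most $L|S|$, and $\dtv(\bar\nu,\bar\nu^S)\le n^{-1/2}$ by Theorem~\ref{thm:main}(iii). Hence its expectation under $\bar\nu$ is at most $|S|(2/\beta+3L/\sqrt n)$. The sample $x$ therefore satisfies
\[
E[f_j(x^*_S)-f_j(x_S)]\le\Gamma_j+|S|(2/\beta+3L/\sqrt n).
\]
We sum over $j$ and use $g(x^*)-g(x)\le\Gamma$.
\end{proof}

\begin{corollary}\label{cor:approx}
In each of the following cases, let $\sigma=n^C$ for a sufficiently large constant $C$. Then there is a static $\mu$ for which the best of the first $n^{O(1)}$ samples has the stated expected additive error.
\begin{enumerate}
\item[(i)] If $f$ is $O(1)$-Lipschitz and $w_{[1..n]}=O(1)$, the error is $O(n/\log n)$. This includes \Trap.
\item[(ii)] If $f$ is a sum of uniformly bounded functions, one for each vertex and each edge of a planar graph of bounded degree on $[1..n]$, the error is $O(n/(\log n)^{1/3})$. This includes max-cut on such graphs.
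\end{enumerate}
\end{corollary}

\begin{proof}
For~(i), use a single part and choose $\mu$ with $\beta\in[\ln n,2\ln n]$. For~(ii), let $k=(\ln n)^{2/3}$. By the planar separator theorem~\cite{LT80}, one can remove $O(n/\sqrt k)$ vertices so that all components have at most $k$ vertices. Take these components and the single removed vertices as parts. Then $\Gamma=O(n/\sqrt k)$ and $w_{S_j}=O(k)$. Choose $\mu$ with $\beta\in[\sqrt k,2\sqrt k]$.

In both cases $M$ is bounded by a polynomial in $n$ that does not depend on $C$, and $\mu\ge\sigma$. So Theorem~\ref{thm:approx} applies.
\end{proof}

\subsubsection{Traps without Genetic Drift}

We now show that $O(\mu^2)$ iterations do not suffice for such an approximation of \Trap, whatever $\mu$ and $\sigma$ are. This result does not require $\mu$ to be well-behaved.

\begin{theorem}\label{thm:lowdrift}
Let $f=\Trap+g$, where $g$ is an arbitrary function of the bits outside the blocks. For every constant $b$ there is a constant $c>0$ such that the following holds for all $g$, all $\sigma\ge0$, all $\mu$, and all $t\le b\mu^2$. With probability at least $1-e^{-cn}$, a sample in iteration $t$ has at least $cm$ unsolved blocks.
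\end{theorem}

By a union bound, the smart-restart cGA with $b=O(1)$ and any update factor leaves $\Omega(n)$ blocks unsolved in each of its first $e^{\Omega(n)}$ samples, with probability $1-e^{-\Omega(n)}$.

\begin{proof}
We first show that
\begin{equation}\label{eq:deceptive}
E[d_i\mid p]\le0\quad\text{if $i$ lies in a block whose frequencies are all at most }0.6 .
\end{equation}
Let $Z$ and $Z'$ be the noisy fitness values of two independent samples with bit $i$ set to zero. Let $\mathcal E$ be the event that the other nine bits of the block are one in the first sample. Setting bit $i$ of this sample to one changes $Z$ by $10$ on $\mathcal E$ and by $-1$ otherwise. Since $Z-Z'$ is symmetric,
\begin{align*}
\frac{E[d_i\mid p]}{2p_i(1-p_i)}&\le E[\sgn(Z-Z'-1)]+2\Pr[\mathcal E,\,|Z-Z'|\le10]\\
&\le-\Pr[|Z-Z'|<1]+2\Pr[\mathcal E,\,|Z-Z'|\le10].
\end{align*}
Resampling the nine bits changes $Z$ by at most $9$ and makes it independent of $\mathcal E$. So the last probability is at most $0.6^9\Pr[|Z-Z'|\le19]$. Let $\lambda=\Pr[\lfloor Z\rfloor=\lfloor Z'\rfloor]$. By the Cauchy--Schwarz inequality, $\lfloor Z\rfloor-\lfloor Z'\rfloor$ takes each value with probability at most $\lambda$. The right-hand side is thus at most $\lambda(-1+2\cdot39\cdot0.6^9)\le0$, which proves~\eqref{eq:deceptive}.

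Suppose that $t\le m$. By~\eqref{eq:law}, the law of the run has density at most $2^t$ with respect to that of a run on a constant function, whose samples are uniform. So at least $m/2$ blocks are solved with probability at most $2^t\,2^m\,2^{-5m}\le2^{-3m}$.

Now let $m<t\le b\mu^2$, so that $\mu=\Omega(\sqrt n)$. Fix a smooth nonincreasing function $\phi:\R\to[0,1]$ that equals $1$ up to $0.5$, is positive exactly below $0.6$, and is convex near $0.6$. Then $\phi''\ge-O(1)\phi$. For a block $B$, put $v(p_B)=\prod_{i\in B}\phi(p_i)$. Let $Y_s=\sum_jv(p^s_{B_j})$, so that $Y_0=m$. Clipping does not affect $v$.

Consider the Taylor expansion of $v(p_B+d_B/\mu)$. The linear term has nonnegative expectation by~\eqref{eq:deceptive}, since $\partial_iv\le0$ everywhere and $\partial_iv=0$ if some frequency of the block exceeds $0.6$. For $i\ne i'$, the product $d_id_{i'}$ does not depend on which sample wins, so it has mean zero. Hence, for a constant $C_1$,
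\[
E[Y_{s+1}\mid p^s]\ge(1-C_1/\mu^2)\,Y_s-C_1m/\mu^3 .
\]

Given $p^s$, the variable $Y_{s+1}$ equals one of two identically distributed variables, namely the results of declaring the first or the second sample the winner. Each of them is a sum of $m$ independent terms of range $O(1/\mu)$. By Hoeffding's inequality, $Y_{s+1}$ deviates from their common mean by more than $a$ with probability at most $4\exp(-\Omega(a^2\mu^2/m))$. So $Y_{s+1}-E[Y_{s+1}\mid p^s]$ is conditionally sub-Gaussian with variance parameter $O(m/\mu^2)$. Unrolling the recursion gives
\[
Y_t\ge(1-C_1/\mu^2)^t\,m-C_1bm/\mu+X,
\]
where $X$ is a sum of these martingale differences with fixed coefficients in $[0,1]$. Thus $X$ is sub-Gaussian with variance parameter $O(bm)$, and $Y_t\ge\frac12e^{-2C_1b}m$ with probability $1-e^{-\Omega(n)}$.

In this event, $\Omega(m)$ blocks have all frequencies below $0.6$. They are solved independently, each with probability at most $0.6^{10}$. A Chernoff bound completes the proof.
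\end{proof}

\subsubsection{Separable Functions and the Annealed cGA}

With a growing population size, each part of a separable problem is solved at its own temperature and then stays solved.

\begin{theorem}\label{thm:anneal}
Let $k$, $L$, and $D$ be constant positive integers. Let $f(x)=\sum_jW_jg_j(x_{S_j})$, where the sets $S_j$ partition $[1..n]$ and have size at most $k$, each $g_j$ takes values in $[0..L]$ and has a unique maximizer, and $1\le W_j\le n^D$. Let $\sigma=n^C$ for a constant $C$ that is sufficiently large in terms of $k$, $L$, and $D$. Then with probability $1-o(1)$, the annealed cGA samples the optimum within $O((n^3\sigma)^{5/2})$ evaluations.
\end{theorem}

\begin{proof}
By symmetry, we may assume that the optimum is $1^n$. Let $\delta=1/(8kL)$. We call the first stage with $\beta\ge n^3$ the \emph{final} one. It ends after $T=O((n^3\sigma)^{5/2})$ iterations. Until then, $R$ and $K$ are bounded by polynomials in $n$ that do not depend on $C$. We first show that with probability $1-o(1)$, all frequencies are at least $1-\delta$ when the final stage begins.

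Fix a part $S$ with function $g$ and weight $W$. The contribution of the other parts to the fitness difference of two samples has mean zero. By~\eqref{eq:law} and~\eqref{eq:psi}, the law of the winner-loser pair on $S$ is therefore within total variation distance $O(R^3/\sigma^3)$ of its law in a run on $Wg$ alone. Since $TR^3/\sigma^3=o(1/n)$ for large $C$, it suffices to analyze this run on $|S|$ bits.

Let $\eps(p)$ be the expectation of $\max g-g$ under $\Pr_p$. Then $\max_i(1-p_i)\le\eps(p)\le L\sum_i(1-p_i)$. Let $A$ be a large constant, to be chosen before $C$. Renumber the stages so that stage $0$ is the first one with $\beta W\ge A\ln n$. Let $\theta_\ell=2^\ell\theta_0$ be the value of $\beta W$ in stage $\ell$. Then $\theta_0\le2A\ln n$, and the final stage has number at most $(D+3)\log_2n+1$.

Let $\tilde\nu_\ell$ be the law of $p$ at the end of stage $\ell$, restricted to the event that $\eps\le\delta$ held at the ends of stages $0,\dots,\ell-1$. With $\omega_0$ taken on the grid of stage $\ell$, put
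\[
\Psi_\ell=\sum_p\frac{\tilde\nu_\ell(p)^2\,e^{\theta_\ell\eps(p)}}{\omega_0(p)}=\frac{\chi(\tilde\nu_\ell)}{\omega_0(e^{-\theta_\ell\eps})}.
\]
In stage $0$ we have $e^{\beta w_S}\le n^{4AL}$ and $\mu\ge\sigma n^{-D}$. For large $C$, Theorem~\ref{thm:main}(ii) gives $\chi(\tilde\nu_0)\le2$. By~\eqref{eq:corner}, $\omega_0(e^{-\theta_0\eps})\ge\exp(-2k-\theta_0kL/\sqrt n)=\Omega(1)$. So $\Psi_0=O(1)$.

To pass from $\Psi_\ell$ to $\Psi_{\ell+1}$, we first restrict the measure to $\{\eps\le\delta\}$. Three factors then arise.
\begin{itemize}
\item Doubling $\theta_\ell$ costs a factor of at most $e^{\theta_\ell\delta}$.
\item Refining the grid at most doubles the normalizing sum of $\rho$, by convexity of $1/(s(1-s))$. This costs a factor of at most $2^k$.
\item The $\lceil\mu^{5/2}\rceil$ iterations of the new stage cost a factor of at most $2$, by Theorem~\ref{thm:main}(i).
\end{itemize}
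Hence $\Psi_\ell=O(2^{(k+1)\ell}e^{(\theta_\ell-\theta_0)\delta})$. By the Cauchy--Schwarz inequality,
\[
\tilde\nu_\ell(\{\eps>\delta\})^2\le\Psi_\ell\,e^{-\theta_\ell\delta}=O\bigl(2^{(k+1)\ell}n^{-A\delta}\bigr)\le n^{-4}
\]
for large $A$. A union bound over the stages and the parts proves the claim about the beginning of the final stage.

We return to the run on $f$. While all frequencies are at least $1-2\delta$, we have $\partial_iF\ge1-2k\delta(1+L)\ge1/2$. Then $E[d_i\mid p]\ge\alpha:=1/(4n\sigma)$ by~\eqref{eq:psi}. Apply Lemma~\ref{lem:track} to the final stage with $a=\alpha/2$ and $r=1/n$. Since $ar\mu=\Omega(n)$, its conclusion holds for all positions with probability $1-o(1)$. By induction, the frequencies stay above $1-2\delta$. After $\lceil2\mu/\alpha\rceil\le\mu^2$ iterations, they are at least $1-2/n$ for the rest of the stage. Each further sample is then optimal with probability $\Omega(1)$.
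\end{proof}

\subsubsection{Static Population Sizes}

Theorem~\ref{thm:anneal} applies to \TS{} with $n=11m$. No static population size can handle both of its weight scales.

\begin{theorem}\label{thm:static}
Let $f=\TS$ and $\sigma\ge n^6$. Uniformly in $\mu$ and $T$, the cGA samples an optimum within $T$ iterations with probability at most $T^2e^{-\Omega(n)}$.
\end{theorem}

Consider any scheme that performs independent runs of the cGA with static population sizes, sequentially or in parallel and with arbitrary stopping rules. Within $T$ evaluations it starts at most $T$ runs. So it also needs time $e^{\Omega(n)}$ with overwhelming probability.

\begin{proof}
Note that $R\le n^3$. First let $\beta\ge1$. If all frequencies of a block $B$ are at most $0.6$, then each $i\in B$ satisfies
\[
\partial_iF=n^2\Bigl(11\prod_{j\in B\setminus\{i\}}p_j-1\Bigr)\le-n^2/2,
\]
and so $E[d_i\mid p]\le-n/(4\sigma)$. Apply Lemma~\ref{lem:track} with $a=n/(4\sigma)$ and $r=1/20$. With probability $1-T^2e^{-\Omega(n)}$, all frequencies in the blocks stay below $0.6$. In such states, a sample is optimal with probability at most $0.6^{10m}$.

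Now let $\beta<1$, and put $\tau=2\beta/\mu=4/(\sqrt\pi\sigma)$. Let $i\in I$, and condition on all other bits of the winner and the loser. Since $|\psi|\le1/2$ and $\psi$ has Lipschitz constant $\tau/4$, equation~\eqref{eq:law} shows that $d_i=1$ and $d_i=-1$ each have conditional probability $p_i(1-p_i)(1\pm\tau)$.

Let $(Q_t)$ be the chain on $G$ that starts at $1/2$, moves up with probability $s(1-s)(1+\tau)$, and moves down with probability $s(1-s)(1-\tau)$. In each iteration, we reveal the $d_i$ with $i\in I$ one by one and use the monotone coupling with independent uniform numbers. This keeps the frequencies in $I$ at or below independent copies of $(Q_t)$. A sample in iteration $t$ is thus optimal with probability at most $E[Q_t]^m$.

It remains to show $E[1-Q_t]=\Omega(1)$. The stationary law of $(Q_t)$ is proportional to $\rho(s)((1+\tau)/(1-\tau))^{\mu s}$. As $\tau\mu\le2$, it is within a constant factor of $\rho$, so $1-s$ has a mean $c_1=\Omega(1)$ under it. By monotonicity, a copy started at the lower margin has $E[1-Q_t]\ge c_1$ at all times. By the gambler's ruin formula, our chain reaches the lower margin before exceeding $3/4$ with a probability $c_2=\Omega(1)$. So with probability at least $c_2$, at time $t$ it has either visited the lower margin or not yet exceeded $3/4$. The strong Markov property gives $E[1-Q_t]\ge c_2\min\{c_1,1/4\}$.
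\end{proof}

\section{Noise-Free Functions}\label{sec:noisefree}

The cGA keeps enough diversity on neutral bits to generate the noise itself. We exploit this with a fixed table of random values, as in the rugged landscapes of~\cite{FKNR22}.

\begin{theorem}\label{thm:noisefree}
For all sufficiently large $n$ divisible by $33$, there are functions $f_1,f_2:\{0,1\}^n\to\R$ with the following properties when evaluated without noise.
\begin{enumerate}
\item[(i)] With a suitable static $\mu$, the cGA optimizes $f_1$ in polynomial time with probability $1-o(1)$. The smart-restart cGA with $b=O(1)$ and any update factor needs time $e^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.
\item[(ii)] With a suitable schedule that increases $\mu$ once, the cGA optimizes $f_2$ in polynomial time with probability $1-o(1)$. With any static $\mu$, it samples an optimum within $T=\lceil\exp(n^{1/5})\rceil$ iterations with probability at most $T^{-2}$.
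\end{enumerate}
\end{theorem}

\begin{proof}
Let $n'=n/3=11m$, and write search points as $(x,u,z)$ with three parts of length $n'$. The functions \Trap{} and \TS{} act on $x$. Let $\sigma=n^C$ for a large constant $C$. Let $\xi(z)$, $z\in\{0,1\}^{n'}$, be independent standard Gaussians, and let $H=n^3+\sigma\max_z|\xi(z)|$. Define
\begin{align*}
f_1(x,u,z)&=\begin{cases}H&\text{if at most $m/\sqrt{\ln n}$ blocks are unsolved,}\\ \Trap(x)+\sigma\xi(z)&\text{otherwise,}\end{cases}\\
f_2(x,u,z)&=\begin{cases}H+n&\text{if }x=u=1^{n'},\\ H+|u|&\text{else if $x=1^{n'}$ or $|u|\ge0.6n'$,}\\ \TS(x)+\sigma\xi(z)&\text{otherwise.}\end{cases}
\end{align*}
We call a point \emph{high} if its value is at least $H$. The part $u$ forces the algorithm to remember $x$ for a while without selection, which small population sizes cannot do. We show that the table $\xi$ has the required properties with probability $1-o(1)$.

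\emph{Comparison with fresh noise.}
In the \emph{fresh run}, each evaluation uses a new Gaussian in place of $\xi(z)$, and high points beat all others. The run with a random table can be coupled to agree with it until some $z$ is sampled twice.

In the fresh run with static $\mu\ge n^{1/4}$, the frequencies of $z$ are independent neutral chains. For each of them, $\min\{p_i,1-p_i\}$ is a monotone chain started in its largest state. Its mean is therefore always at least
\[
\sum_{s\in G}\rho(s)s(1-s)\ge\frac{N+1}{2(n+\mu\ln n)}=\Omega(n^{-3/4}).
\]
Taking the product over the positions of $z$, we get
\begin{equation}\label{eq:collision}
E\Bigl[\prod\nolimits_i\max\{p^t_i,1-p^t_i\}\Bigr]\le\exp(-\Omega(n^{1/4}))\qquad\text{for all }t.
\end{equation}
This bounds the probability that a sample repeats the $z$ of a given earlier sample. So the coupling fails within $T$ iterations with probability $\exp(-\Omega(n^{1/4}))$.

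\emph{Proof of~(i).}
The upper bound follows from Corollary~\ref{cor:approx}(i), Markov's inequality, and the coupling. Until an optimum is sampled, a run on $f_1$ is a noise-free run on $\Trap(x)+\sigma\xi(z)$. So Theorem~\ref{thm:lowdrift} gives the lower bound for every table.

\emph{Lower bound in~(ii) for $\mu\ge n^{1/4}$.}
Until a high point is sampled, the fresh run is a run on the noisy \TS{} function. In the latter, $x=1^{n'}$ is unlikely to be sampled by Theorem~\ref{thm:static}, and every sampled $u$ is uniform. So a high point appears within $T$ iterations with probability $e^{-\Omega(n)}$. By the coupling, the success probability averaged over $\xi$ is $\exp(-\Omega(n^{1/4}))$.

There are at most $T^2$ well-behaved values $\mu\le T^2$. By Markov's inequality, with probability $1-o(1)$ the table gives success probability at most $T^{-2}$ for all those with $\mu\ge n^{1/4}$. For $\mu>T^2$, all frequencies stay within $1/T$ of $1/2$, and the claim is immediate.

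\emph{Lower bound in~(ii) for $\mu<n^{1/4}$.}
Fix any table, and let $U_t$ be the sum of the frequencies of $u$ at time $t$. By Chernoff bounds, the following holds in all $T$ iterations with probability $1-\exp(-\Omega(n^{1/4}))$. Both samples have $|u|$ within $n^{5/8}$ of $U_t$, and at most $n^{5/8}$ frequencies are clipped. For the latter, note that only a frequency at a margin can be clipped, and that the samples differ there with probability at most $2/n$.

In this event $|U_{t+1}-U_t|\le3n^{5/8}/\mu$. So $U_t$ changes by $O(n^{7/8})$ within $s=\lceil\mu n^{1/4}\rceil$ iterations. If an optimum is first sampled in iteration $t$, then $t\ge s$, and all samples in iterations $t-s,\dots,t-1$ had fitness $H+|u|$. During these iterations, the run agrees with an auxiliary run on the function $|u|$ that starts from $p^{t-s}$. In the auxiliary run, the frequencies of $x$ are independent neutral chains.

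Let $y_j$ be the expected distance from the upper margin after $j$ steps of a neutral chain started there. By monotonicity, $y_j$ is nondecreasing, and no other starting point gives a smaller expected distance. The increment $y_{j+1}-y_j$ equals $\frac1{n\mu}(1-\frac1n)$ times the difference of the probabilities of being at the upper and the lower margin. If $y_j\le1/(4\mu)$, the chain is at the upper margin with probability at least $3/4$, so the increment is at least $1/(4n\mu)$. Hence
\[
y_s\ge\min\{1/(4\mu),\,s/(4n\mu)\}\ge n^{-3/4}/4 .
\]
The auxiliary run samples $x=1^{n'}$ in iteration $t$ with probability at most $2(1-y_s)^{n'}=\exp(-\Omega(n^{1/4}))$. A union bound over $t$ completes this case.

\emph{Upper bound in~(ii).}
We analyze the fresh run. Take $A$ and $\delta$ from the proof of Theorem~\ref{thm:anneal} with $k=L=10$ and $D=2$. The first stage uses a population size $\mu_1$ with $\beta n^2\in[A\ln n,2A\ln n]$ and lasts $\lceil\mu_1^{5/2}\rceil$ iterations. With probability $1-o(1)$, three things hold. No high point is sampled, as shown above. At the end, all frequencies in the trap blocks are at least $1-\delta$, as in stage~$0$ of that proof. Finally, the sum $U$ of the frequencies of $u$ is then at most $0.51n'$, by Hoeffding's inequality.

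The second stage uses an integer multiple $\mu_2\in[\sigma^6,2\sigma^6]$ of $\mu_1$ and lasts $\lceil\mu_2^{3/2}\rceil$ iterations. With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:track} with $a=0$ and $r=n^{-3}$ holds for all positions. Then the frequencies of $z$ move by at most $r$, so the product in~\eqref{eq:collision} at most doubles. The coupling therefore holds in both stages with probability $1-o(1)$.

Let $\vartheta=\Pr_p[x=1^{n'}]$ and $\zeta=\Pr_p[|u|\ge0.6n']$. We claim that, while the frequencies in the trap blocks are at least $1-2\delta$,
\begin{align}
E[d_i\mid p]&\ge(1-\zeta)^2/(4n\sigma)&&\text{for positions $i$ of $x$,}\label{eq:xdrift}\\
\vartheta^2/n^2\le E[d_i\mid p]&\le4(\vartheta+\zeta)&&\text{for positions $i$ of $u$.}\label{eq:udrift}
\end{align}
To see this, take two samples with bit $i$ set to zero, and then raise this bit in the first sample. The quantity $E[d_i\mid p]$ is $2p_i(1-p_i)\ge1/n$ times the expected change of the sign of their fitness difference.

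Let $i$ be a position of $x$. If one of the samples has $|u|\ge0.6n'$, the sign cannot decrease. Otherwise its expected change is at least that for the noisy \TS{} function. This is at least $1/(4\sigma)$ by~\eqref{eq:psi}, since $\partial_iF\ge1$ for that function. This proves~\eqref{eq:xdrift}.

Let $i$ be a position of $u$. The sign never decreases, and it changes only if the first sample is high after the bit is raised. It increases if both samples have $x=1^{n'}$ and had the same value of $|u|$, which has probability at least $\vartheta^2/n'$. This proves~\eqref{eq:udrift}.

By~\eqref{eq:xdrift} and induction, no frequency of $x$ ever falls more than $r$ below an earlier value of the second stage. In particular, \eqref{eq:xdrift} and~\eqref{eq:udrift} hold throughout.

Let $\vartheta_0=1/(n^2\sigma)$ and $t_0=\lceil16n\sigma\mu_2\rceil$. Suppose that $\vartheta<\vartheta_0$ up to time $t_0$ of the second stage. While $U\le0.55n'$, we have $\zeta\le\vartheta_0$. So each frequency of $u$ rises by at most $8\vartheta_0t_0/\mu_2+r=o(1)$, and $U\le0.55n'$ holds up to time $t_0$. By~\eqref{eq:xdrift}, all frequencies of $x$ are then at least $1-2/n$ at time $t_0$. This contradicts $\vartheta<\vartheta_0$.

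So $\vartheta$ reaches $\vartheta_0$ by time $t_0$, and it then stays at least $\vartheta_0(1-nr)^{n'}\ge\vartheta_0/2$. By~\eqref{eq:udrift}, all frequencies of $u$ are at least $1-2/n$ after another $\lceil4n^6\sigma^2\mu_2\rceil=o(\mu_2^{3/2})$ iterations, and they stay so. Each remaining sample is optimal with probability $\Omega(\vartheta_0)$, so an optimum is found with probability $1-o(1)$. By Markov's inequality, the same holds for all tables outside a set of probability $o(1)$.
\end{proof}

\section{Conclusion}\label{sec:con}

Under sufficiently strong noise, the population size of the cGA acts as an inverse temperature, and genetic drift is what lets the model leave deceptive attractors. A budget of $O(\mu^2)$ iterations can remove this ability at exponential cost. Independent runs with static population sizes can also be exponentially slower than a single run in which the population size grows. Neither finding affects the guarantees of~\cite{ZD23}, which assume that the runtime grows linearly in $\mu$ from some point on.

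Our upper bounds need much more noise than the experiments in~\cite{ZD23} used. They therefore suggest, but do not prove, an explanation of the behavior observed there on \textsc{DeceptiveLeadingBlocks}. It would be interesting to find the smallest noise level at which the equilibrium description holds, to extend it to the UMDA and PBIL, and to find natural noise-free problems that show the same separations.

\end{document}
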